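# A short correctness proof for the partition-based enumeration scheme for the project duration problem with partially renewable resources

Claude

*Autonomous unpublished manuscript*

**Abstract** Partially renewable resources limit the total consumption of a project over prescribed sets of periods. For minimizing the project duration under such resources and general time lags on a finite integer horizon, Watermeyer and Zimmermann (2022) proposed a partition-based enumeration scheme and proved it complete and sound. Their proof relies on a lemma on the depth of the enumeration tree. We give a short, self-contained proof for the unchanged scheme that needs no analysis of how resource usages evolve along the tree. It holds for all admissible selection rules and shows that every feasible schedule is componentwise at least as large as some generated one. We also recover both published depth bounds, with explicit constants, from a single interval inclusion.

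**Keywords** Project scheduling · Branch and bound · Partially renewable resources · Total correctness · Depth of the enumeration tree

## 1 Introduction

Many restrictions in timetabling and workforce planning, such as a limit on weekend work, concern a set of periods as a whole. Böttcher et al. (1999) and Schirmer (1999) brought them into project scheduling in the form of partially renewable resources. Watermeyer and Zimmermann (2020) added minimum and maximum time lags and gave a first branch-and-bound algorithm for the resulting problem, the RCPSP/max-π.

Later, Watermeyer and Zimmermann (2022) introduced an enumeration scheme that splits the start time domain of one activity in each step. Their Theorem 1 states that the scheme is complete and sound. Their proof, the only one we know of, takes the existence of minimal points from the 2020 paper and the finiteness of the search from their Lemma 1. That lemma bounds the depth of the tree by three separate counts, which follow the minimum, the maximum and the current resource usage of each activity.

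In this paper, we prove the theorem without any of these counts. The scheme terminates because each step deletes a start time. It is complete because the last node that contains a given feasible schedule must return a schedule that is at least as early. So that no part of the published result is lost, we then prove the depth lemma as well. Both of its bounds follow from one comparison of two decomposition steps, and maximum usages are not needed.

Several ideas are borrowed. Following a feasible solution down the tree is the standard argument for branch and bound (see, e.g., Lawler and Wood 1966), and it also underlies the original proof. Watermeyer and Zimmermann (2022) remark without proof that any partition would give a correct scheme, which points to our termination argument. The distinction between steps that keep the current schedule and steps that discard it is also theirs. The existence of minimal points, which we reprove in two sentences, is an instance of the closure property studied by Jeavons and Cooper (1995).

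Section 2 states the problem, and Sect. 3 illustrates it. Section 4 contains the scheme and the proofs, and Sect. 5 concludes.

## 2 Problem description

A project consists of activities $V=\{0,1,\dots,n+1\}$ with processing times $p_i\in\mathbb Z_{\ge0}$, where $0$ and $n+1$ mark its start and end. Each pair $(i,j)\in E\subset V\times V$ carries a time lag $\delta_{ij}\in\mathbb Z$. The time-feasible schedules form the set

$$\mathcal S_T:=\{S\in\mathbb Z_{\ge0}^{n+2}\mid S_0=0,\ S_j\ge S_i+\delta_{ij}\text{ for all }(i,j)\in E\}.$$

As in Watermeyer and Zimmermann (2022), the time lags include a maximum project duration $\bar d$ and confine all start times to $\{0,\dots,\bar d\}$.

Each resource $k$ of a finite set $\mathcal R$ has a period set $\Pi_k\subseteq\{1,\dots,\bar d\}$ and a capacity $R_k\in\mathbb Z_{\ge0}$. Activity $i$ has a demand $r^d_{ik}\in\mathbb Z_{\ge0}$ for it, and $V_k:=\{i\in V\mid r^d_{ik}>0\}$. The *usage* of $k$ by $i$ at start time $t$ and the *consumption* of $k$ by a schedule $S$ are

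$$r^u_{ik}(t):=\big|\{t+1,\dots,t+p_i\}\cap\Pi_k\big|\in\{0,\dots,p_i\},\qquad r^c_k(S):=\sum_{i\in V_k}r^d_{ik}\,r^u_{ik}(S_i).$$

With the feasible region $\mathcal S:=\{S\in\mathcal S_T\mid r^c_k(S)\le R_k\text{ for all }k\in\mathcal R\}$, the RCPSP/max-π reads

$$\text{Minimize } S_{n+1}\quad\text{subject to } S\in\mathcal S. \tag{P}$$

The set of optimal schedules is denoted by $\mathcal{OS}$. Since $\mathcal S$ is finite, $\mathcal{OS}$ is empty only if $\mathcal S$ is.

## 3 Numerical example

The following instance is not needed for the proofs. We return to it at the end of Sect. 4 to show how deep the tree can be.

Let $p=2^h$ with an integer $h\ge1$. There are two real activities with $p_1=p_2=p$. The time lags are $\delta_{01}=0$, $\delta_{02}=\delta_{13}=\delta_{23}=p$ and $\delta_{30}=-\bar d=-3p$, so that $0\le S_1\le2p$ and $p\le S_2\le 2p$. Table 1 lists the resources.

**Table 1** Resources of the example

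| $k$ | $\Pi_k$ | $R_k$ | $r^d_{1k}$ | $r^d_{2k}$ |
|---|---|---|---|---|
| 1 | $\{1,\dots,p\}$ | $0$ | 1 | 0 |
| 2 | $\{p+1,\dots,2p\}$ | $p$ | 1 | 1 |

On these time windows,

$$r^u_{11}(t)=\max(p-t,0),\qquad r^u_{12}(t)=p-|t-p|,\qquad r^u_{22}(t)=2p-t.$$

Resource 1 forces $S_1\ge p$, and resource 2 then forces $S_1+S_2\ge3p$. The optimal schedule is therefore $(0,\,3p/2,\,3p/2,\,5p/2)$.

## 4 Enumeration scheme

A node of the enumeration tree is a vector $W=(W_i)_{i\in V}$ of start time domains $W_i\subseteq\{0,\dots,\bar d\}$. Its region is

$$\mathcal S_T(W):=\{S\in\mathcal S_T\mid S_i\in W_i\text{ for all }i\in V\}.$$

If the region is nonempty, let $ES_i(W)$ and $LS_i(W)$ be the least and the greatest value of $S_i$ on it. Minimizing both sides of $S_j\ge S_i+\delta_{ij}$ over the region gives $ES_j(W)\ge ES_i(W)+\delta_{ij}$. Hence $ES(W)$ lies in the region and is its unique minimal point, and likewise $LS(W)$ is its unique maximal point.

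The scheme uses the lower bounds

$$\underline r^u_{ik}(W):=\min\{r^u_{ik}(t)\mid t\in W_i\cap[ES_i(W),LS_i(W)]\},\qquad \underline r^c_k(W):=\sum_{i\in V_k}r^d_{ik}\,\underline r^u_{ik}(W).$$

Algorithm 1 restates the scheme of Watermeyer and Zimmermann (2022). The choices in steps 1 and 4 are arbitrary.

---

**Algorithm 1: Enumeration scheme**

Set $\Phi:=\emptyset$. If $\mathcal S_T=\emptyset$, return $\Phi$. Otherwise let $\Omega$ contain only the root, whose domain $W_i$ consists of all integers from the earliest to the latest time-feasible start time of $i$.

While $\Omega\ne\emptyset$:

1. Remove a node $W$ from $\Omega$ and set $S:=ES(W)$.
2. If $S\in\mathcal S$, add $S$ to $\Phi$ and end the iteration.
3. If $\underline r^c_k(W)>R_k$ for some $k\in\mathcal R$, end the iteration.
4. Select $k\in\mathcal R$ with $r^c_k(S)>R_k$ and $i\in V_k$ with $\underline r^u_{ik}(W)<r^u_{ik}(S_i)$. Set
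$$a:=\underline r^u_{ik}(W),\qquad b:=r^u_{ik}(S_i),\qquad u:=\lfloor(a+b)/2\rfloor.$$
5. Obtain $W'$ and $W''$ from $W$ by replacing $W_i$ with
$$W_i':=\{t\in W_i\mid r^u_{ik}(t)>u\}\quad\text{and}\quad W_i'':=\{t\in W_i\mid r^u_{ik}(t)\le u\},$$
respectively. Add $W'$ to $\Omega$. Add $W''$ to $\Omega$ if $\mathcal S_T(W'')\ne\emptyset$.

Return $\Phi$.

---

The selection in step 4 is always possible. After steps 2 and 3, some $k$ satisfies $\underline r^c_k(W)\le R_k<r^c_k(S)$, and a termwise comparison of the two sums yields $i$. As $a<b$ are integers,

$$0\le a\le u<b\le p_i. \tag{1}$$

Thus $W_i'$ contains $S_i$, and $W_i''$ contains a start time with usage $a$. In particular, $S\in\mathcal S_T(W')\subseteq\mathcal S_T(W)$. So $ES(W')=S$, and every node in $\Omega$ has a nonempty region.

**Theorem 1** *For every instance of* (P) *and all choices in steps 1 and 4, Algorithm 1 terminates with $\Phi\subseteq\mathcal S$, and for each $S^*\in\mathcal S$ there is an $S\in\Phi$ with $S\le S^*$ componentwise. In particular, it is complete and sound: $\Phi\cap\mathcal{OS}\ne\emptyset$ if $\mathcal{OS}\ne\emptyset$, and $\Phi=\emptyset$ if $\mathcal{OS}=\emptyset$.*

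*Proof* Step 5 splits $W_i$ into two nonempty parts, so $\sum_j|W_j|$ is smaller at each child than at its parent. Hence the binary enumeration tree is finite and the algorithm terminates. Step 2 ensures $\Phi\subseteq\mathcal S$.

Given $S^*\in\mathcal S$, let $W$ be the last node removed from $\Omega$ whose region contains $S^*$. It exists because the region of the root is $\mathcal S_T$. This node is not discarded in step 3, since $\underline r^c_k(W)\le r^c_k(S^*)\le R_k$ for all $k$. It is not split either, since a child containing $S^*$ would be removed later. So step 2 applies and adds $ES(W)\le S^*$ to $\Phi$.

If $S^*$ is optimal, then so is $ES(W)$. If $\mathcal{OS}=\emptyset$, then $\Phi\subseteq\mathcal S=\emptyset$. □

This completes the correctness proof. It applies to any split of $W_i$ into two nonempty parts, with $W_i'$ denoting the part that contains $S_i$. The particular value of $u$ matters only for the depth, to which we now turn.

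**Lemma 1** *Let $\bar p:=\max_{i\in V}p_i+1$ and $N:=|V||\mathcal R|\lceil\log_2\bar p\rceil$. For all choices in steps 1 and 4, the depth of the enumeration tree is at most*

$$\min\Big(|V||\mathcal R|(\bar p-1),\ \tfrac12N(N+1)\Big)\ \le\ |V||\mathcal R|\min\big(\bar p,\ |V||\mathcal R|\lceil\log_2\bar p\rceil^2\big).$$

*Proof* Fix a node and list its proper ancestors, starting at the root. We have to bound the length of this list. Suppose that two of them select the same pair $(k,i)$, with values $a,u,b$ at the earlier and $\hat a,\hat u,\hat b$ at the later one. Domains and regions only shrink along the path, so $\hat a\ge a$. Moreover, $\hat a$ and $\hat b$ are usages at start times that survived the earlier split. Hence

$$[\hat a,\hat b]\subseteq\begin{cases}[a,u]&\text{if the path leaves the earlier node through }W'',\\ [u+1,\infty)&\text{if it leaves through }W'.\end{cases} \tag{2}$$

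In both cases $\hat u\ne u$. So no triple $(k,i,u)$ occurs twice, and (1) gives the first bound.

Now label each ancestor by $(k,i,\lfloor\log_2(b-a)\rfloor)$. As $1\le b-a<\bar p$, there are at most $N$ labels. *Two nodes as above have different labels whenever $\hat b\le b$.* Indeed, (2) then places $[\hat a,\hat b]$ in $[a,u]$ or in $[u+1,b]$, so that $\hat b-\hat a\le(b-a)/2$.

Cut the list into blocks after each node that is left through $W''$. Within a block the schedule $S$ is constant, so $\hat b=b$ and no label repeats. The label of a node left through $W''$ never occurs again, since (2) gives $\hat b\le u<b$. Thus each cut uses up a label, and the $j$th block has at most $N-j+1$ nodes. The list therefore has at most $N+(N-1)+\dots+1$ entries. □

One might hope to shorten this count to that of a plain binary search, with a single logarithm. The instance of Sect. 3 rules this out when the selection in step 4 is arbitrary.

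For $1\le\alpha\le\beta\le p$, write $\langle\alpha,\beta\rangle$ for the node with $W_1=\{p-\alpha,\dots,p+\beta\}$ and all other domains as at the root $\langle p,p\rangle$. Its minimal point consumes $\alpha$ and $2p-\alpha$ units of the two resources, while the lower bounds are $0$ and $p-\beta$. So the node is split, and we use two kinds of moves.

- The pair $(k,i)=(1,1)$ is always admissible. Its child $W''$ keeps $\beta$ and replaces $\alpha$ by $\lfloor\alpha/2\rfloor$.
- The pair $(k,i)=(2,1)$ is admissible if $g:=\beta-\alpha>0$. Its child $W'$ keeps $\alpha$ and replaces $g$ by $\lceil g/2\rceil-1$.

For $2\le j\le h$, one move of the first kind followed by $j-1$ moves of the second leads from $\langle2^j,2^j\rangle$ to $\langle2^{j-1},2^{j-1}\rangle$. The node $\langle2,2\rangle$ is split once more. The depth can therefore reach $h(h+1)/2$, although $|V|=4$, $|\mathcal R|=2$ and $\lceil\log_2\bar p\rceil=h+1$.

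## 5 Conclusions

The completeness and soundness of the partition-based scheme follow from two observations: domains shrink strictly, and the last node containing a feasible schedule returns one that is at least as early. No tracking of resource usages is required. The depth bounds of Watermeyer and Zimmermann (2022) are a separate matter, and both follow from inclusion (2).

For arbitrary selection rules, the squared logarithm in the depth bound cannot be avoided. We have not examined whether the dependence on $|V||\mathcal R|$ is sharp, or whether particular priority rules guarantee shallower trees.

## References

Böttcher J, Drexl A, Kolisch R, Salewski F (1999) Project scheduling under partially renewable resource constraints. Manag Sci 45(4):543–559

Jeavons PG, Cooper MC (1995) Tractable constraints on ordered domains. Artif Intell 79(2):327–339

Lawler EL, Wood DE (1966) Branch-and-bound methods: a survey. Oper Res 14(4):699–719

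Schirmer A (1999) Project scheduling with scarce resources: models, methods, and applications. Kovač, Hamburg

Watermeyer K, Zimmermann J (2020) A branch-and-bound procedure for the resource-constrained project scheduling problem with partially renewable resources and general temporal constraints. OR Spectr 42(2):427–460

Watermeyer K, Zimmermann J (2022) A partition-based branch-and-bound algorithm for the project duration problem with partially renewable resources and general temporal constraints. OR Spectr 44:575–602
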